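\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\Card}{\mathop{\bf Card}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\smin}{\sigma_{\min}}

\title{The price of orthogonality in sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the variance in a covariance matrix must be left unexplained by $r$ loading vectors that are both sparse and orthogonal. Each vector may have $k$ nonzero coefficients, and their Gram matrix may differ from the identity by $\epsilon$ in spectral norm. Once $k$ exceeds a fixed power of $\log r$, we show that the worst-case ratio to the variance left unexplained by ordinary PCA is $\min\{r^{2/3},\sqrt{r/\epsilon}\}$, up to factors polynomial in $k$ and $\log r$. The upper bound does not depend on the number of variables and is attained in randomized polynomial time. For exactly orthonormal loadings the optimal exponent is therefore $2/3$, compared with the exponent $1$ given by volume sampling. We also show that exponent $1$ cannot be improved for such loadings when $k=o(\log r)$.
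\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes $n$ variables by $r$ linear combinations. Its loading vectors are orthonormal, and no other $r$ combinations explain more variance. They are also dense, which makes them hard to interpret. Sparse PCA limits each loading vector to $k$ nonzero coefficients.

When they introduced their semidefinite relaxation of this problem, d'Aspremont, El Ghaoui, Jordan and Lanckriet \cite{DSPCA} observed that sparsity must be paid for in two ways, in explained variance and in orthogonality, and expressed the hope that neither loss would be large. Their sparse decomposition comes in two versions, one that lets successive factors lose orthogonality and one that enforces it by linear constraints. The same choice separates SPCA \cite{ZHT} from SCoTLASS \cite{JTU}, and it recurs in work on deflation \cite{Mackey} and on the computation of several orthogonal sparse components \cite{CP,CH,DZ}. This literature is concerned with finding good components for a given matrix. It leaves open how good the best components can be, and at what rate orthogonality can be exchanged for variance.

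To make the question precise, let $A\succeq0$ be an $n\times n$ covariance matrix and let the columns of $H\in\reals^{n\times r}$ be the loading vectors. The variance left after regressing the variables on the components is
\[
L(A,H)=\min_{G\in\reals^{n\times r}}\Tr\big((I-GH^T)A(I-GH^T)^T\big).
\]
This is the information loss of Magdon-Ismail and Boutsidis \cite{MB}. Its minimum over $H$ is attained by PCA and equals $\tau_r(A)$, the sum of all but the $r$ largest eigenvalues of $A$. We call $H$ \emph{$(k,\epsilon)$-admissible} if each column has at most $k$ nonzero coefficients and $\|H^TH-I\|\le\epsilon$, and we set
\[
\kappa_\epsilon(r,k)=\sup_A\ \inf_{H\ (k,\epsilon)\text{-admissible}}\ \frac{L(A,H)}{\tau_r(A)} .
\]
The supremum runs over all $n$ and all $A\succeq0$ of rank larger than $r$.

The case $k=1$ is column subset selection. Deshpande, Rademacher, Vempala and Wang \cite{DRVW} proved by volume sampling that $\kappa_0(r,1)=r+1$, and the bound is attained in polynomial time \cite{DR}. Better ratios are known when more than $r$ columns are selected \cite{BDM,GS}. The closest earlier work is \cite{MB}, which uses such selections to prove $\kappa_0(r,k)\le1+O(r/k)$ for $k$ larger than a constant multiple of $r$. The matching lower bound in \cite{MB} counts the variables used by all components together, and implies only $\kappa_0(r,k)\ge1+1/k$. So for orthonormal loadings with $k=r^{o(1)}$, the bounds we know of allow the exponent of $r$ to be anything between $0$ and $1$. We determine this exponent, together with its dependence on $\epsilon$.

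\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let $r\ge3$, $k\ge1$ and $0\le\epsilon\le1/2$, and put $\Theta=\min\{r^{2/3},\sqrt{r/\epsilon}\}$, with $\Theta=r^{2/3}$ if $\epsilon=0$.
\begin{enumerate}
\item[\rm(a)] $\kappa_\epsilon(r,k)\ge c\,\Theta/(k^{4/3}\log^2r)$.
\item[\rm(b)] If $k\ge C\log^{14}r$, then $\kappa_\epsilon(r,k)\le C\,\Theta\log^Cr$. Loadings with this ratio are found, with probability at least $1/2$, by a randomized algorithm running in expected polynomial time.
\item[\rm(c)] $\kappa_0(r,k)\ge(r+1)/(k2^k)$.
\end{enumerate}
\end{theorem}

For $C\log^{14}r\le k\le r^{o(1)}$, this gives
\[
\kappa_0(r,k)=r^{2/3+o(1)},\qquad
\kappa_{r^{-a}}(r,k)=r^{\min\{2/3,\ (1+a)/2\}+o(1)}\quad(a>0).
\]
In the worst case, then, a defect of orthogonality below $r^{-1/3}$ gains nothing, and a larger defect lowers the ratio in proportion to $\epsilon^{-1/2}$. When $k=o(\log r)$, part (c) gives $\kappa_0(r,k)=r^{1-o(1)}$, so such loadings are essentially no better than single variables. The lower bounds hold for every method, sequential or not, including the orthogonal decomposition of \cite[\S4]{DSPCA}.

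Section \ref{sec:loss} gives two formulas for the unexplained variance and proves (c). Section \ref{sec:lower} proves (a), starting from the $l_1$ relaxation of cardinality used in \cite{DSPCA}. Section \ref{sec:bases} constructs two sparse orthonormal bases, and section \ref{sec:algo} uses them to prove (b). Section \ref{sec:disc} lists what remains open.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\smin$ for the smallest singular value. $\Card(X)$ is the number of nonzero coefficients of $X$, and $|X|$ is the matrix of their absolute values. The coordinate vectors are $e_i$, and $\ones$ is the vector of ones. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Unexplained Variance}\label{sec:loss}
In this section, we express $L(A,H)$ in two ways and treat very sparse loadings.

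\subsection{Two Formulas}
Let $A\succ0$, let $H$ have rank $r$, and put $m=n-r$. Let $Z\in\reals^{n\times m}$ be an orthonormal basis of $\ker H^T$, and $\Pi=ZZ^T$. The ranges of $A^{1/2}H$ and $A^{-1/2}Z$ are orthogonal complements. Hence the residual covariance is
\[
A-AH(H^TAH)^{-1}H^TA=Z(Z^TA^{-1}Z)^{-1}Z^T,
\]
and the inequality between arithmetic and harmonic means gives
\begin{equation}\label{eq:dual}
L(A,H)=\Tr\big((Z^TA^{-1}Z)^{-1}\big)\ge\frac{m^2}{\Tr(\Pi A^{-1})}.
\end{equation}

For upper bounds, write any $A\succeq0$ as $A=VDV^T+YY^T$. Here $V\in\reals^{n\times r}$ holds orthonormal leading eigenvectors, $D$ holds their eigenvalues, $V^TY=0$, and $\|Y\|_F^2=\tau_r(A)$. Suppose that the rows of $E\in\reals^{r\times n}$ lie in the range of $H$ and that $EV=I$. We may choose $G$ with $GH^T=VE$. Then $(I-VE)V=0$ and $(I-VE)Y=Y-VEY$, so, as in \cite[Lemma 3.1]{BDM},
\begin{equation}\label{eq:primal}
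L(A,H)\le\tau_r(A)+\|EY\|_F^2 .
\end{equation}

\subsection{Very Sparse Loadings}
We prove Theorem \ref{th:main}(c). Take $n=r+1$ and $A^{-1}=\ones\ones^T+\delta I$, so that $\tau_r(A)=1/(n+\delta)$. The loadings $e_i-e_{i+1}$ attain this value, so any loss on this matrix is due to orthogonality. Let $H$ be $(k,0)$-admissible and let $z$ be a unit vector spanning $\ker H^T$. By (\ref{eq:dual}),
\[
L(A,H)=\frac1{(\ones^Tz)^2+\delta}\ge\frac1{\Card(z)+\delta}.
\]

We claim that an index $i$ lies in the support of at most $2^{k-1}$ columns. Change the signs of these columns so that their $i$th coefficients are positive. Since they are orthogonal, any two of them have opposite signs at some other index. A uniformly random sign pattern on the other indices therefore agrees with at most one of them on its whole support. It agrees with each one with probability at least $2^{-(k-1)}$, which proves the claim.

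Now $zz^T=I-HH^T$. If $z_i\ne0$, every other index in the support of $z$ must share a column with $i$. Thus $\Card(z)\le1+(k-1)2^{k-1}\le k2^k$, and (c) follows by letting $\delta\to0$. Related restrictions on orthogonal matrices with a full row or column appear in \cite{CS}.

\section{A Lower Bound}\label{sec:lower}
In this section, we show that admissible loadings span too few subspaces to follow a random covariance matrix. Fix $1\le m\le r/16$ and $n=r+m$, and assume $k\le n$. Let $\mathcal P$ be the set of orthogonal projections onto $\ker H^T$, as $H$ ranges over the $(k,\epsilon)$-admissible matrices. They all have rank $m$.

\subsection{From Cardinality to the $l_1$ Norm}
Let $\Pi\in\mathcal P$ come from $H$, and put $K=I-HH^T$. The matrix $K$ is the identity on $\ker H^T$, and its other $r$ eigenvalues lie in $[-\epsilon,\epsilon]$. Hence
\[
\|K-\Pi\|\le\epsilon,\qquad\|K\|_F^2\le m+r\epsilon^2,\qquad\Card(K)\le n+rk^2\le3rk^2 .
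\]
The inequality $\ones^T|K|\ones\le\sqrt{\Card(K)}\,\|K\|_F$, on which the relaxation of \cite{DSPCA} rests, now gives
\begin{equation}\label{eq:l1}
\ones^T|K|\ones\le\Lambda,\qquad\text{where }\Lambda=2k(\sqrt{rm}+r\epsilon).
\end{equation}
The two terms of $\Lambda$ will produce the two terms of $\Theta$.

\subsection{Counting Subspaces}
We use the following theorem of Batson, Spielman and Srivastava \cite{BSS}. For any matrix $M$ with $q$ nonzero rows, there is a matrix $G$ with at most $4q$ columns, each a multiple of a column of $M$, such that $MM^T\preceq GG^T\preceq9MM^T$.

\begin{lemma}\label{lem:cover}
For $0<\mu\le1$, the set $\mathcal P$ is the union of at most $\exp(Ck\Lambda\mu^{-1}\log(n/\mu))$ sets of diameter at most $18\sqrt\mu$ in spectral norm.
\end{lemma}

\begin{proof}
We attach a short code to each $\Pi\in\mathcal P$. If $\mu\ge\epsilon$, let $S$ be the set of rows of $K$ with $l_1$ norm larger than $\mu$. If $\mu<\epsilon$, let $S$ be the set of all rows. In both cases $|S|\le\Lambda/\mu$, by (\ref{eq:l1}) and $n\epsilon\le\Lambda$. Let $J$ be the coordinate projection onto the complement of $S$. The symmetric matrix $JKJ$ has absolute row sums at most $\mu$, so
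\[
\|J\Pi\|^2=\|J\Pi J\|\le2\mu .
\]

Apply the theorem above to $M=(I-J)H$. The resulting $G$ has at most $4|S|$ columns, each of cardinality at most $k$, and $\|G\|\le4$. Round its coefficients to the nearest multiples of $\sqrt\mu/n$. This gives $\hat G$ with $\|\hat G-G\|\le\sqrt\mu$. The code of $\Pi$ is the pair $(S,\hat G)$. It lists at most $\Lambda/\mu$ indices and $4k\Lambda/\mu$ nonzero coefficients, so the number of codes is as stated.

The function $N(x)=\|\hat G^Tx\|+\|Jx\|$ depends only on the code. If $x$ is a unit vector in the range of $\Pi$, then $M^Tx=-H^TJx$ and $\|Jx\|\le\sqrt{2\mu}$. Since $\|H\|^2\le3/2$,
\[
N(x)\le3\sqrt{3\mu}+\sqrt\mu+\sqrt{2\mu}\le8\sqrt\mu .
\]
On the other hand, since $H^TH\succeq I/2$, every unit vector $x$ satisfies
\[
\|(I-\Pi)x\|\le\sqrt2\,\|H^Tx\|\le2\big(\|M^Tx\|+\|Jx\|\big)\le2N(x)+2\sqrt\mu .
\]
If $\Pi$ and $\Pi'$ have the same code, these two bounds give $\|(I-\Pi')\Pi\|\le18\sqrt\mu$. For orthogonal projections of equal rank, the left side equals $\|\Pi-\Pi'\|$.
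\end{proof}

\subsection{A Hard Covariance Matrix}
Let $X\in\reals^{n\times m}$ have independent standard Gaussian coefficients. We bound $\sup_{\Pi\in\mathcal P}\|\Pi X\|_F$ by chaining; see \cite{Ver} for the method and for the Gaussian estimates used here.

For $t=0,\ldots,T=\lceil\log_2n\rceil$, apply Lemma \ref{lem:cover} with $\mu=4^{-t}$ and pick one representative in each set. Let $\Pi_t$ be a representative of $\Pi$ at level $t$, and put $\Pi_{-1}=0$. The difference $\Delta=\Pi_t-\Pi_{t-1}$ has rank at most $2m$ and norm at most $54\cdot2^{-t}$. As $\Pi$ varies, it takes at most $\exp(Ck\Lambda4^t\log n)$ values. The function $\|\Delta X\|_F$ is $\|\Delta\|$-Lipschitz in $X$, with mean at most $\sqrt2\,m\|\Delta\|$. Gaussian concentration gives
\[
\Expect\max_\Delta\|\Delta X\|_F\le C2^{-t}m+C\sqrt{k\Lambda\log n}.
\]
The remainder $\|(\Pi-\Pi_T)X\|_F$ is at most $18\|X\|_F/n$, which has mean at most $18$. Summing over $t$,
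\begin{equation}\label{eq:chain}
\Expect\sup_{\Pi\in\mathcal P}\|\Pi X\|_F\le Cm+C\sqrt{k\Lambda\log^3r}.
\end{equation}

We now choose
\[
m=\big\lceil r^{1/3}k^{4/3}\log^2r+k\sqrt{r\epsilon}\,\log^{3/2}r\big\rceil\le\frac{3r\,k^{4/3}\log^2r}{\Theta}.
\]
If this exceeds $r/16$, then (a) follows from $\kappa_\epsilon\ge1$. Otherwise $k\Lambda\log^3r\le4m^2$, and the right side of (\ref{eq:chain}) is at most $Cm$. Also, $\smin(X)\ge\sqrt n/2$ with probability at least $1-e^{-n/32}\ge1/3$. By Markov's inequality, some $X$ satisfies both this bound and $\|\Pi X\|_F\le Cm$ for all $\Pi\in\mathcal P$.

Set $A=(I+XX^T)^{-1}$. Then
\[
\tau_r(A)=\Tr\big((I+X^TX)^{-1}\big)\le4m/n,
\]
while by (\ref{eq:dual}) every admissible $H$ has
\[
L(A,H)\ge\frac{m^2}{m+\|\Pi X\|_F^2}\ge c .
\]
The ratio is at least $cn/m$, which proves Theorem \ref{th:main}(a).

\section{Sparse Orthonormal Bases}\label{sec:bases}
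Both constructions in this section start from the weighted Haar basis \cite{GSw}. Let $z\in\reals^b$ be a unit vector with no zero coefficient. Split the index set into two parts whose sizes differ by at most one, and repeat until singletons are reached. When $T$ is split into $T'$ and $T''$, let $\psi_T$ be a unit vector orthogonal to $z$ in the span of the restrictions $z_{T'}$ and $z_{T''}$. These $b-1$ vectors form an orthonormal basis of $z^\perp$. Each index lies in the support of at most $\lceil\log_2b\rceil$ of them.

\subsection{Flattening a Diagonal}
A sparse rotation is enough to spread out the diagonal of any positive semidefinite matrix.

\begin{lemma}\label{lem:flat}
Let $P\succeq0$ have size $N$, and put $d=1+\lceil\log_2N\rceil$. There is an orthogonal matrix $O$, with columns of cardinality at most $d$, such that every diagonal coefficient of $O^TPO$ is at most $4d^2\Tr(P)/N$.
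\end{lemma}

\begin{proof}
Order the indices so that the diagonal of $P$ is nonincreasing. Then $P_{ii}\le\Tr(P)/i$. Take $z=\ones/\sqrt N$, for which $\|\psi_T\|_\infty^2\le2/|T|$. Let the rows of $O$ be $z$ followed by the $\psi_T$ in order of increasing depth. If row $i$ comes from a set $T$ of depth $a$, then $i>2^a$ and $|T|\ge N/2^{a+1}$. Hence $O_{ij}^2\le4i/N$ for all $i,j$, and
\[
\|P^{1/2}Oe_j\|\le\sum_i|O_{ij}|\sqrt{P_{ii}}\le2d\sqrt{\Tr(P)/N}.
\]
\end{proof}

\subsection{Removing One Dense Direction}
The Haar basis of $z^\perp$ contains dense vectors. They can be avoided if spare coordinates are available.

\begin{lemma}\label{lem:wedge}
Let $z\in\reals^b$ have no zero coefficient. The subspace $z^\perp\oplus\reals^{(b-1)(b-2)/2}$ has an orthonormal basis of vectors with cardinality at most $2+\lceil\log_2b\rceil^2$.
\end{lemma}

\begin{proof}
Normalize $z$ and let $\psi_1,\ldots,\psi_{b-1}$ be the Haar basis of $z^\perp$. Give the skew-symmetric $b\times b$ matrices the norm $\|\Omega\|_F/\sqrt2$. Writing $\Omega$ in the basis $z,\psi_1,\ldots,\psi_{b-1}$ shows that
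\[
\Omega\ \longmapsto\ \big(\Omega z,\ (\psi_a^T\Omega\psi_{a'})_{a<a'}\big)
\]
is an isometry onto the subspace in the statement. The matrices $e_ie_j^T-e_je_i^T$, $i<j$, form an orthonormal basis, so their images do too. For such a matrix, $\Omega z=z_je_i-z_ie_j$ has two nonzero coefficients. Moreover, $\psi_a^T\Omega\psi_{a'}$ vanishes unless $i$ is in the support of one of the two vectors and $j$ is in the support of the other. This happens for at most $\lceil\log_2b\rceil^2$ pairs.
\end{proof}

\section{Algorithm}\label{sec:algo}
We now prove Theorem \ref{th:main}(b). The plan is to build slightly more than $r$ sparse orthonormal loadings, at most $r+p$ of them, with a ratio of about $r/p$. We then remove the extra directions. Each removed direction will involve about $p$ loadings, so Lemma \ref{lem:wedge} removes it at the cost of about $p^2$ spare ones. The constraint $p^3\le r$ then leads to the exponent $2/3$.

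Since the ratio $r+1$ is always available \cite{DRVW,DR}, we may assume that $r$ is larger than any fixed constant. Put
\[
\ell=\log r,\qquad s=\ell^{10},\qquad\tau=\tau_r(A).
\]
We write $a\lesssim b$ if $a\le\ell^Cb$ for an absolute constant $C$. The matrices $V$ and $Y$ are those of (\ref{eq:primal}), with rows $v_i^T$ and $y_i^T$. The integer $p$, with $s\le p\le r$, is chosen in section \ref{ss:final}, and no implied constant depends on it. Each random step below fails with probability $o(1)$ as $r\to\infty$.

\subsection{Tools}
We use four published results. In the last three, $x\ge1$.

\paragraph{Row selection \cite{BDM,AB}}
If $V'\in\reals^{n'\times r}$ has orthonormal columns and $r<N\le n'$, one can find in polynomial time $N$ rows of $V'$ forming a matrix with
\[
\smin\ge\frac{1-\sqrt{r/N}}{1+\sqrt{n'/N}}.
\]

\paragraph{Matrix Bernstein inequality \cite{Tropp}}
Let $X_i$ be independent centered symmetric matrices of size $d$, with $\|X_i\|\le B$ and $\|\sum\Expect X_i^2\|\le v$. Then $\|\sum X_i\|\le C(\sqrt{vx}+Bx)$ with probability at least $1-2de^{-x}$.

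\paragraph{Pinelis's inequality \cite{Pinelis}}
Let $X_i$ be martingale differences in a Euclidean space, with $\|X_i\|\le B$, whose conditional second moments sum to at most $v$. Then all partial sums have norm at most $C(\sqrt{vx}+Bx)$ with probability at least $1-2e^{-x}$.

\paragraph{Talagrand's inequality \cite{KR}}
Let $\xi$ be a sum of independent centered vectors of norm at most $B$, and put $v=\|\Expect\xi\xi^T\|+B\Expect\|\xi\|$. Then $\|\xi\|$ is within $C(\sqrt{vx}+Bx)$ of its mean with probability at least $1-2e^{-x}$.

\subsection{Reducing the Dimension}
Put
\[
m=\min\{n-r,\lfloor r/(100s^2)\rfloor\},\qquad N=r+m .
\]
Column selection methods attach weights to the selected variables, and unequal weights would destroy orthogonality later on. We replace the weights by rotations.

\begin{lemma}\label{lem:reduce}
One can find $\sigma>0$ and $U_0\in\reals^{n\times N}$, with orthonormal columns of cardinality at most $2$, such that $\smin(U_0^TV)\ge\sigma$ and $\|U_0^TY\|_F^2\lesssim\sigma^2\tau$.
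\end{lemma}

\begin{proof}
If $n=N$, take $U_0=I$ and $\sigma=1$. Otherwise $N\lesssim m$, and we set $\sigma=\frac m{10N}\sqrt{N/n}$.

Replace row $i$ of $V$ by $n_i=1+\lfloor n\|y_i\|^2/\tau\rfloor$ copies of $v_i^T/\sqrt{n_i}$. The resulting matrix has orthonormal columns and at most $2n$ rows. Select $N$ of them by the row selection theorem, and let $\alpha_i^2\in[0,1]$ be the fraction of the copies of row $i$ that are selected. Then
\[
\smin\big(\mathrm{diag}(\alpha)V\big)\ge2\sigma,\qquad\sum_i\alpha_i^2\|y_i\|^2\le N\tau/n .
\]
Let $S$ be a set of $N$ indices containing the support of $\alpha$. If $n\le20N$, the vectors $e_i$, $i\in S$, have the required properties.

Suppose that $n>20N$. At least $n/4$ indices outside $S$ satisfy both $\|v_i\|^2\le4r/n$ and $\|y_i\|^2\le4\tau/n$. Keep each of them independently with probability $8N/n$. With probability $1-o(1)$, at least $N$ are kept and, by the matrix Bernstein inequality, the kept rows of $V$ have spectral norm at most $\ell\sqrt{N/n}$. Assign distinct kept indices $i'$ to the indices $i\in S$. Let the columns of $U_0$ be
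\[
\gamma_ie_i+\sqrt{1-\gamma_i^2}\,e_{i'}\quad(i\in S),\qquad\text{where }\gamma_i=\min\{1,\alpha_i/t\},\quad t=\frac m{10N\ell}.
\]
Multiplying row $i$ of $U_0^TV$ by $\max\{\alpha_i,t\}\le1$ gives $\alpha_iv_i^T+t\sqrt{1-\gamma_i^2}\,v_{i'}^T$. Therefore
\[
\smin(U_0^TV)\ge2\sigma-t\ell\sqrt{N/n}=\sigma .
\]
Finally, $\|U_0^TY\|_F\le(t^{-1}+2)\sqrt{N\tau/n}\lesssim\sigma\sqrt\tau$.
\end{proof}

Apply Lemma \ref{lem:flat} to the orthogonal projection onto $\ker(V^TU_0)$, which has rank $m$. With the resulting $O$, set
\[
V_0=O^TU_0^TV/\sigma,\qquad Y_0=O^TU_0^TY/\sigma .
\]
Let $F_m$ be the pseudoinverse of $V_0$ and put $\Pi_m=I-V_0F_m$. Then
\begin{equation}\label{eq:start}
\|F_m\|\le1,\qquad(\Pi_m)_{ii}\le\tfrac12\ell^3m/N\ \text{ for all }i,\qquad\|Y_0\|_F^2\lesssim\tau .
\end{equation}

\subsection{Random Elimination}
Next we lower the number of extra loadings from $m$ to $p'=\min\{m,p\}$.

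\begin{proposition}\label{prop:elim}
One can find $U\in\reals^{n\times(r+p')}$, with orthonormal columns of cardinality at most $C\ell^{12}$, such that $V_1=U^TV/\sigma$ has rank $r$ and the following holds. Let $Y_1=U^TY/\sigma$, let $F$ be the pseudoinverse of $V_1$, with columns $f_i$, and let $W$ be an orthonormal basis of $\ker V_1^T$, with rows $w_i^T$. Then
\begin{equation}\label{eq:three}
\max_i\|w_i\|^2\lesssim\frac pr,\qquad
\max_i\|f_i\|^2\,\|W^TY_1\|_F^2\lesssim\tau,\qquad
\|FY_1\|_F^2\lesssim\frac rp\,\tau .
\end{equation}
\end{proposition}

If $m\le p$, this follows from (\ref{eq:start}) with $U=U_0O$. So assume $m>p$. The procedure below resembles reverse iterative volume sampling \cite{DW} and randomly pivoted Cholesky factorization \cite{CETW}. Its pivots are sparse random vectors in place of coordinates, and this keeps the diagonal of the projection flat.

Let $\nu$ be the law of a vector $z\in\reals^N$ with independent coefficients, each equal to $\sqrt{N/s}$ or $-\sqrt{N/s}$ with probability $s/(2N)$ apiece, and to zero otherwise. Thus $\Expect_\nu zz^T=I$ and $\|z\|\le N$.

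\medskip\noindent{\bf For $j=m,m-1,\ldots,p+1$:}
\begin{enumerate}
\item Draw $z_j$ from the law with density $\|\Pi_jz\|^2/j$ with respect to $\nu$.
\item Set $u_j=\Pi_jz_j/\|\Pi_jz_j\|$.
\item Set $\Pi_{j-1}=\Pi_j-u_ju_j^T$ and $F_{j-1}=F_j-F_jz_ju_j^T/\|\Pi_jz_j\|$.
\end{enumerate}
\medskip

By induction, $\Pi_j$ is an orthogonal projection of rank $j$, we have
\[
\Pi_jV_0=0,\qquad F_jV_0=I,\qquad F_j\Pi_j=0,
\]
and both $F_j$ and $\Pi_j$ annihilate $z_m,\ldots,z_{j+1}$. In particular, these pivots are linearly independent. Write $\Expect_j$ for expectation given the past of step $j$. The density in the first line cancels the denominators in the other two. Since $F_ju_j=0$, we get
\begin{equation}\label{eq:mart}
\Expect_ju_ju_j^T=\frac{\Pi_j}j,\qquad
\Expect_jF_{j-1}=F_j,\qquad
\Expect_j\|F_{j-1}\|_F^2\le\Big(1+\frac1j\Big)\|F_j\|_F^2 .
\end{equation}
Hence $\Pi_j/j$ and $F_j$ are martingales as $j$ decreases, and $(j+1)\|F_j\|_F^2$ is a supermartingale. We prove the proposition in four steps.

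\paragraph{Step 1: typical pivots}
Call state $j$ \emph{good} if, for all $i$,
\begin{equation}\label{eq:good}
(\Pi_j)_{ii}\le\ell^3\frac jN,\qquad\|F_j\|_F^2\le\ell\frac{Nm}j,\qquad\|F_je_i\|^2\le\ell^7\frac mj .
\end{equation}
State $m$ is good by (\ref{eq:start}). In a good state, call $z$ \emph{typical} if $\Card(z)\le2s$ and, for a suitable constant $C$ and all $i$,
\begin{equation}\label{eq:typ}
\frac j4\le\|\Pi_jz\|^2\le4j,\qquad\|F_jz\|^2\le C\ell^2\frac{Nm}j,\qquad(\Pi_jz)_i^2\le\frac{Cj^2}{\ell^2N}.
\end{equation}
We check that $z$ is atypical with $\nu$-probability at most $r^{-25}$. Take $x=30\ell$, and recall that $j\ge s=\ell^{10}$. The cardinality bound follows from Chernoff's inequality.

The vector $\Pi_jz$ is a sum of independent terms of squared norm at most $j/\ell^7$. Its covariance has norm $1$, and $\Expect_\nu\|\Pi_jz\|^2=j$. By Talagrand's inequality, $\|\Pi_jz\|$ has variance $o(j)$, so its mean is $(1-o(1))\sqrt j$. It is within $o(\sqrt j)$ of that mean with probability at least $1-2e^{-x}$.

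The other two bounds follow from Pinelis's inequality. For $F_jz$ we take $v=\ell Nm/j$ and $B^2=Nm/(\ell^3j)$. For $(\Pi_jz)_i$ we take $v=\ell^3j/N$ and $B^2=j^2/(\ell^4N)$, using $|(\Pi_j)_{ii'}|\le\ell^3j/N$.

The density of $z_j$ is at most $N^2$. So in a good state, $z_j$ is atypical with probability at most $4r^{-23}$. When it is typical,
\begin{equation}\label{eq:jump}
(u_j)_i^2\le\frac{Cj}{\ell^2N},\qquad\frac{\|F_jz_j\|^2}{\|\Pi_jz_j\|^2}\le C\ell^2\frac{Nm}{j^2}.
\end{equation}

\paragraph{Step 2: all states are good}
Let $\chi_j$ be the indicator that states $m,\ldots,j$ are good and $z_m,\ldots,z_j$ are typical. We multiply the martingale increments at step $j$ by $\chi_j$. This changes their conditional means by very little. In a good state,
\[
\big\|\Expect_j\chi_j(F_{j-1}-F_j)\big\|_F\le\Expect_\nu\big[\|F_jz\|\,\|\Pi_jz\|\,;\,z\text{ atypical}\big]\le r^{-15}.
\]
The same bound holds for the increments of $N(\Pi_j)_{ii}/j$, which never exceed $N$ in absolute value. The accumulated drift is thus at most $r^{-14}$, and we may apply Pinelis's inequality, with $x=30\ell$, to the recentered increments.

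The increment of $N(\Pi_j)_{ii}/j$ is
\[
\Delta_j=\frac N{j-1}\Big(\frac{(\Pi_j)_{ii}}j-(u_j)_i^2\Big).
\]
By (\ref{eq:mart}), (\ref{eq:good}) and (\ref{eq:jump}), we have $\chi_j|\Delta_j|\le C/\ell^2$ and $\Expect_j\chi_j|\Delta_j|\le4\ell^3/j$. So we can take $B=C/\ell^2$ and $v=C\ell^2$. The partial sums of $\chi_j\Delta_j$ stay below $C\ell^{3/2}$, which is less than $\ell^3/2$.

The increment $\Delta_j'$ of $F_je_i$ has squared norm $(u_j)_i^2\|F_jz_j\|^2/\|\Pi_jz_j\|^2$. The same three displays give
\[
\chi_j\|\Delta_j'\|^2\le Cm/j,\qquad\Expect_j\chi_j\|\Delta_j'\|^2\le C\ell^5m/j^2 .
\]
For the sum over $j>j_0$ we can take $B^2=Cm/j_0$ and $v=C\ell^5m/j_0$. That sum has squared norm at most $C\ell^6m/j_0$.

A union bound covers all $i$ and $j_0$. The supermartingale $(j+1)\|F_j\|_F^2$ starts below $2Nm$, so it stays below $\ell Nm$ with probability at least $1-2/\ell$. Also, with probability $1-o(1)$, no atypical pivot is drawn in a good state. On the intersection of these events, (\ref{eq:start}) and induction on decreasing $j$ show that every state is good and every $\chi_j$ equals $1$.

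\paragraph{Step 3: the residual}
By (\ref{eq:mart}), $\Expect\|\Pi_jY_0\|_F^2\le(j/m)\|Y_0\|_F^2$. Combining this with (\ref{eq:mart}) and (\ref{eq:jump}),
\[
\Expect\chi_j\|(F_{j-1}-F_j)Y_0\|_F^2\le C\ell^2\frac{Nm}{j^2}\cdot\frac{\Expect\|\Pi_jY_0\|_F^2}j\le C\ell^2\frac N{j^2}\|Y_0\|_F^2 .
\]
After recentering, these increments are orthogonal in $L^2$, and their second moments sum to at most $C\ell^2(N/p)\|Y_0\|_F^2$. We also have $\|F_mY_0\|_F\le\|Y_0\|_F$. Markov's inequality and Step 2 now give, with probability $1-o(1)$,
\begin{equation}\label{eq:res}
\|F_pY_0\|_F^2\le\ell^3\frac rp\|Y_0\|_F^2,\qquad\|\Pi_pY_0\|_F^2\le\ell\frac pm\|Y_0\|_F^2 .
\end{equation}

\paragraph{Step 4: the pivots form small clusters}
Join two steps when the supports of their pivots meet. Fix $q=\lceil\ell\rceil$ steps and a tree on them. Consider the event that $\chi_j=1$ at these steps and that all edges of the tree are present.

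A typical pivot has density at most $4$. By conditioning on the steps one at a time, the event has probability at most $4^q$ times the probability that $q$ independent samples from $\nu$ have cardinality at most $2s$ and meet along the tree. A sample from $\nu$ meets a given set of size $2s$ with probability at most $2s^2/N$. Removing leaves one by one, we bound the probability of the event by $4^q(2s^2/N)^{q-1}$.

There are at most $\binom mq q^{q-2}\le(em)^q$ choices of steps and tree. Since $m\le N/(100s^2)$, the union bound is at most $N4^{-q}=o(1)$. Hence the coordinates can be partitioned into clusters of size at most $2s\ell$, with every pivot supported in one cluster.

Choose, cluster by cluster, an orthonormal basis $Q\in\reals^{N\times(r+p)}$ of the orthogonal complement of the pivots. Set $U=U_0OQ$. Its columns have cardinality at most $Cs\ell^2=C\ell^{12}$. Because $F_p$ and $\Pi_p$ annihilate the pivots,
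\[
F=F_pQ,\qquad WW^T=Q^T\Pi_pQ,\qquad FY_1=F_pY_0,\qquad\|W^TY_1\|_F=\|\Pi_pY_0\|_F .
\]
Each column of $Q$ has squared $l_1$ norm at most $2s\ell$. So (\ref{eq:good}) gives $\|w_i\|^2\lesssim p/r$ and $\|f_i\|^2\lesssim m/p$. Together with (\ref{eq:start}) and (\ref{eq:res}), this proves Proposition \ref{prop:elim}.

\subsection{Removing the Last Directions}\label{ss:final}
Put $N_1=r+p'$ and $\lambda=(r/p)\max_i\|f_i\|^2$. Rotate the columns of $W$ so that the rows of $W^TY_1$ are mutually orthogonal. This does not affect (\ref{eq:three}).

Suppose that $Z\in\reals^{N_1\times p'}$ has columns $\zeta_g$ satisfying
\begin{equation}\label{eq:goal}
W^T\zeta_g=e_g,\qquad\|F\zeta_g\|^2\lesssim\lambda\qquad(g=1,\ldots,p').
\end{equation}
Let $R\in\reals^{N_1\times r}$ be any basis of $\ker Z^T$, and set $H=UR$. The matrix $F(I-ZW^T)$ annihilates $Z$ and is a left inverse of $V_1$. So we can use $E=F(I-ZW^T)U^T/\sigma$ in (\ref{eq:primal}). By orthogonality of the rows of $W^TY_1$ and by (\ref{eq:three}),
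\[
\|FZW^TY_1\|_F^2=\sum_g\|F\zeta_g\|^2\|e_g^TW^TY_1\|^2\lesssim\lambda\|W^TY_1\|_F^2\lesssim\frac rp\,\tau .
\]
Since $EY=FY_1-FZW^TY_1$, we conclude that
\begin{equation}\label{eq:ratio}
L(A,H)\lesssim\frac rp\,\tau .
\end{equation}
It remains to find $Z$ for which $R$ can be taken sparse and orthonormal, or nearly so. The next lemma lets us give the $\zeta_g$ small disjoint supports.

\begin{lemma}\label{lem:groups}
There is an absolute constant $C_1$ such that, if $b\ge\ell^{C_1}p$ and $pb\le r$, one can find disjoint index sets $S_1,\ldots,S_{p'}$ of size at most $2b$ with the following property. For every $g$ and every $a\in\reals^{p'}$, there is a vector $x$ supported on $S_g$ with
\[
W^Tx=a,\qquad\|Fx\|^2\le4\lambda\|a\|^2,\qquad\|x\|^2\le(4r/b)\|a\|^2 .
\]
\end{lemma}

\begin{proof}
Put $M=FF^T+\lambda I$, and define
\[
G=\big[\,W,\ F^TM^{-1/2}\,\big],\qquad\Gamma=\mathrm{diag}(0,\lambda M^{-1}).
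\]
Since $FW=0$, we have $G^TG+\Gamma=I$. The rows of $G$ have squared norm at most $\|w_i\|^2+\|f_i\|^2/\lambda\lesssim p/r$.

Assign the indices independently to at most one set each, with probability $b/N_1$ for every set. Let $J_g$ be the coordinate projection onto $S_g$, and put $\Sigma_g=(N_1/b)G^TJ_gG$. The matrix Bernstein inequality applies to $\Sigma_g-G^TG$ with $B=v\lesssim p/b$. For $C_1$ large enough, with probability $1-o(1)$ all $g$ satisfy $|S_g|\le2b$ and $\Sigma_g+\Gamma\succeq I/2$.

Solve $(\Sigma_g+\Gamma)\theta=(a,0)$, so that $\|\theta\|\le2\|a\|$, and set $x=(N_1/b)J_gG\theta$. Then $G^Tx=(a,0)-\Gamma\theta$. The first block of this equation is $W^Tx=a$. The second gives $Fx=-\lambda M^{-1/2}\theta_2$, where $\theta_2$ is the second block of $\theta$. Hence $\|Fx\|\le2\sqrt\lambda\,\|a\|$. Finally,
\[
\|x\|^2=(N_1/b)\,\theta^T\Sigma_g\theta\le(N_1/b)\,\theta^T(a,0)\le(4r/b)\|a\|^2 .
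\]
\end{proof}

\paragraph{Orthonormal loadings}
Suppose that $\epsilon\le r^{-1/3}$, so that $\Theta=r^{2/3}$. Take $p=\lfloor r^{1/3}/\ell^{C_2}\rfloor$ and $b=\lceil\ell^{C_1}p\rceil$, with the constant $C_2$ large enough that $p(2b+2b^2)\le r$. Let $\zeta_g$ be the vector given by Lemma \ref{lem:groups} for $S_g$ and $a=e_g$. Then (\ref{eq:goal}) holds.

Apply Lemma \ref{lem:wedge} to each $\zeta_g$, restricted to its support. This takes at most $2b^2$ spare coordinates for each $g$. By the choice of $p$, they can be chosen disjoint from one another and from all the supports. Adding the coordinate vectors of the unused indices gives an orthonormal basis $R$ of $\ker Z^T$, with columns of cardinality at most $C\ell^2$. So $H=UR$ is $(C\ell^{14},0)$-admissible, and (\ref{eq:ratio}) gives $L(A,H)\lesssim r^{2/3}\tau$.

\paragraph{Nearly orthonormal loadings}
Suppose that $\epsilon>r^{-1/3}$, so that $\Theta=\sqrt{r/\epsilon}$. Take $b=\lceil\ell^{C_3}p/\epsilon\rceil$ with a constant $C_3\ge C_1$ to be fixed below. Take $p=\lfloor\sqrt{\epsilon r}/\ell^{C_4}\rfloor$, with $C_4$ large enough that $p(2b+1)\le r$.

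Choose distinct indices $i_g$ outside all the sets of Lemma \ref{lem:groups}, and put $t=\sqrt{r/p}$. The vector $a_g=e_g-tw_{i_g}$ satisfies $\|a_g\|\lesssim1$ by (\ref{eq:three}). Let $x_g$ be the vector given by the lemma for $S_g$ and $a_g$, and set
\[
\zeta_g=te_{i_g}+x_g .
\]
Then $W^T\zeta_g=e_g$ and $\|F\zeta_g\|\le\sqrt\lambda\,(1+2\|a_g\|)$, so (\ref{eq:goal}) holds. We fix $C_3$ so that
\[
\|x_g\|^2/t^2\le4\|a_g\|^2p/b\le\epsilon .
\]
Let the columns of $R$ be the vectors $e_i-(x_g)_ie_{i_g}/t$ for $i\in S_g$, together with the coordinate vectors of the unused indices. They form a basis of $\ker Z^T$. The Gram matrix $H^TH=R^TR$ is block diagonal, with blocks $I+x_gx_g^T/t^2$ and an identity block. So $H$ is $(C\ell^{12},\epsilon)$-admissible, and (\ref{eq:ratio}) gives $L(A,H)\lesssim\sqrt{r/\epsilon}\;\tau$.

In both cases $s\le p\le r$ for large $r$, as required.

\paragraph{Complexity}
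We count arithmetic operations and eigenvalue decompositions. Each pivot $z_j$ can be drawn by sampling $z$ from $\nu$ and accepting it with probability $\|\Pi_jz\|^2/N^2$. This takes at most $N^2$ trials on average. All other steps consist of one row selection, independent sampling and standard linear algebra. The expected cost is therefore polynomial in $n$, and the total failure probability is $o(1)$. This completes the proof of Theorem \ref{th:main}.

\section{Discussion}\label{sec:disc}
The theorem settles the exponent of $r$ for polylogarithmic and, more generally, subpolynomial cardinalities above $C\log^{14}r$. It does not give the exact dependence on $k$ when $k$ is a power of $r$. It also does not locate the change from exponent $1$ to exponent $2/3$ more precisely than between $k\approx\log r$ and $k\approx\log^{14}r$. We have not optimized the powers of $\log r$, and the algorithm serves to establish the worst-case rate; we make no claim about its performance on problems of moderate size.

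\end{document}
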